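# The gain and the cost of a local bandwidth in deconvolution kernel density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well the bandwidth of a deconvolution kernel density estimator can be chosen locally. The errors are ordinary smooth of order $\beta>1$, with a known positive density that has regular tails, and the kernel is smooth and of order $k$. The target is any density with support in a fixed interval and bounded $L^2$ norm, and squared error is integrated over a larger interval. Our benchmark is the ideal local bandwidth, defined through the monotone envelope of the bias. Let
$$\gamma=\max\Big\{\frac{2k}{2k+2\beta+1},\ \frac{2k-1}{2k+2\beta-1}\Big\}.$$
We construct a selector whose risk, up to constants, exceeds neither the risk of the best global bandwidth nor $\min(\ell_n,\log n)^\gamma$ times the ideal risk. Here $\ell_n$ is an entropy that measures the spatial concentration of the ideal risk. We prove a matching minimax lower bound over all estimators. In particular, the worst-case cost of choosing a local bandwidth from the data is of exact order $(\log n)^\gamma$. The largest gain of the ideal bandwidth over a global one is of order $n^{\gamma/(2\beta+1)}$. For nonnegative kernels, the worst-case cost of competing with the exact minimiser of the pointwise mean squared error is of order $n^\gamma$.

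**Keywords:** bias annihilating bandwidth; errors-in-variables; minimax lower bound; oracle inequality; spatial adaptation; variable bandwidth.

## 1 Introduction

When a variable is observed with additive noise, its density is commonly estimated by the deconvolution kernel estimator of Carroll and Hall (1988) and Stefanski and Carroll (1990). The bandwidth is usually global, as in Delaigle and Gijbels (2004). Achilleos and Delaigle (2012) proposed selectors that let it vary with the location. In their simulations these gave large improvements for densities with sharp features and lost little for simple densities. Their theory concerns the bias estimators inside the selectors, and leaves open two questions. How much can a local bandwidth gain? How much of that gain can be obtained from the data?

The best general answers to the second question come from Lepski's method. See Lepski et al. (1997) and, for deconvolution, Goldenshluger (1999), Comte and Lacour (2013) and Lepski and Willer (2019). In the resulting pointwise oracle inequalities the variance is multiplied by $\log n$, so that the risk is within a factor $\log n$ of that of an ideal local bandwidth. For the ideal selection of wavelet coefficients, this factor cannot be improved (Donoho and Johnstone, 1994). In the error-free case, Devroye and Lugosi (2000) showed that, for nonnegative kernels, the best unrestricted local bandwidth cannot be matched within a constant factor in $L^1$. We are not aware of earlier matching upper and lower bounds for the ratio to the ideal local risk in deconvolution.

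We answer both questions, up to constants, for ordinary smooth errors and compactly supported densities with bounded $L^2$ norm. No smoothness of the target is assumed, and all the answers involve the exponent $\gamma<1$ above. For Laplace errors and the kernel of Achilleos and Delaigle (2012), $\gamma=4/9$. The ideal local bandwidth can then beat every global one by a factor $n^{4/45}$, and by no more. A data-driven bandwidth comes within a factor $(\log n)^{4/9}$ of the ideal one, and no estimator does uniformly better. Since $\gamma$ decreases with $\beta$, local selection becomes relatively cheaper as deconvolution becomes harder. The main new tool is a bound on the bias at every bandwidth in terms of the ideal risk alone.

Section 2 gives the model and the benchmarks. Section 3 introduces the selector and shows that it is optimal. Section 4 determines the gain over a global bandwidth, including the case of normal errors, and section 5 treats bias annihilating bandwidths. Section 6 concludes. Proofs are in the appendix.

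## 2 Model and estimators

We observe independent copies $W_1,\dots,W_n$ of $W=X+U$, where $X$ and $U$ are independent, $X$ has unknown density $f$, and $U$ has known density $f_U$. Write $\phi_K(t)=\int e^{itx}K(x)\,dx$, let $\phi_U$ and $\phi_X$ be the characteristic functions of $U$ and $X$, and put $K_h=h^{-1}K(\cdot/h)$. The estimator is
$$\hat f(x;h)=\frac1{nh}\sum_{i=1}^nK_U\Big(\frac{x-W_i}h\Big),\qquad K_U(u)=\frac1{2\pi}\int e^{-itu}\frac{\phi_K(t)}{\phi_U(t/h)}\,dt .$$
Its bias is $b(x,h)=K_h*f(x)-f(x)$, and we denote its variance by $v(x,h)$. Unless stated otherwise, we assume the following.

**Condition A:**

(A1) $\phi_U$ does not vanish, and $t^\beta\phi_U(t)\to c_U\in(0,\infty)$ as $t\to\infty$, for some $\beta>1$;

(A2) $f_U>0$; for $m=\lceil\beta\rceil$, $f_U$ has $m$ continuous derivatives outside a bounded interval, and $|f_U^{(m)}(u)|\le Cf_U(u+y)$ for $|y|\le2$ and all large $|u|$;

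(A3) $K$ is symmetric and of order $k\ge2$, and $|K^{(i)}(u)|\le C_i(1+|u|)^{-2k}$ for all $i\ge0$;

(A4) $\phi_K$ is infinitely differentiable near zero, $\phi_K(t)\neq1$ for $t\ne0$, and $\phi_K(t)=O(e^{-c|t|})$ for some $c>0$.

Order $k$ means that $\int K=1$ and that the first nonzero moment of positive degree is $\mu_k=\int u^kK(u)\,du$. Thus $k$ is even. By (A1), $f_U$ is bounded and continuous, and by (A4), $K$ is real analytic. Condition A covers Laplace errors and symmetric gamma errors with $\beta>1$. It covers the Gaussian kernel and the kernel with $\phi_K(t)=(1-t^2)^3 1_{[-1,1]}(t)$.

Fix $M\ge2$, and let $\mathcal F$ be the set of densities supported in $[-1,1]$ with $\|f\|_2\le M$. Put $J=[-2,2]$ and $\mathrm{MISE}(\tilde f)=E\int_J(\tilde f-f)^2$. The risk of the best global bandwidth is
$$G_n(f)=\inf_{h>0}\int_J\{b^2(x,h)+v(x,h)\}\,dx .$$
As is usual in work on Lepski's method, we define the ideal local risk through the envelope $B(x,h)=\sup_{0<g\le h}|b(x,g)|$:
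$$r_n(x)=\inf_{h>0}\{B^2(x,h)+v(x,h)\},\qquad R_n(f)=\int_Jr_n(x)\,dx .$$
The ideal bandwidth may vary arbitrarily with $x$. The envelope prevents it from exploiting accidental zeros of the bias, and section 5 shows what happens without it.

We use the notation
$$V(h)=n^{-1}h^{-2\beta-1},\qquad \theta=\max\Big\{\frac{2k}{2\beta+1},\frac{2k-1}{2\beta}\Big\},\qquad\text{so that }\gamma=\frac\theta{1+\theta}.$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ denote inequalities up to constants, valid for $n\ge n_0$. These constants and $n_0$ depend only on $K$, $f_U$, $M$ and the tuning constants below.

## 3 Local bandwidth selection

### 3.1 The selector

Fix $0<\eta\le(1-\gamma)/(2\beta+1)$. Let $h_j=4\cdot2^{-j}$, and let $j_0,\dots,j_1$ be the indices for which $n^{-1/2}\le h_j\le n^{-\eta}$. The *cells of level $j$* are the $2^j$ consecutive intervals of length $h_j$ that partition $J$. For a cell $Q$ of level $j<j_1$, put
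$$T_Q=\int_Q\{\hat f(x;h_j)-\hat f(x;h_{j+1})\}^2\,dx .$$
For $j_0\le j\le j_1$ and $1\le N\le2^j$, put
$$\pi_j(N)=n^{-1}h_j^{-2\beta}N\log(e2^j/N),\qquad\pi_j(0)=0 .$$
Given a constant $\kappa$, the bandwidth is computed as follows.

1. For $j=j_1-1,\dots,j_0$ in turn, consider the cells of level $j$ that contain no cell already flagged. Flag a set $\mathcal A_j$ of them that maximises $\sum_{Q\in\mathcal A_j}T_Q-\kappa\pi_j(|\mathcal A_j|)$.
2. Let $\hat h(x)$ be the length of the largest cell containing $x$ that neither is flagged nor contains a flagged cell.

Step 1 only requires sorting the $T_Q$. We write $\hat f_{\rm loc}(x)=\hat f\{x;\hat h(x)\}$.

The bias is read off from the change of the estimator with the bandwidth, as in Lepski's method and in the empirical bias method of Ruppert (1997). Penalties of the form $N\log(e2^j/N)$ come from Birgé and Massart (2001), and Johnstone and Paul (2014) applied such penalties level by level in inverse problems. For related methods based on dyadic partitions, see Donoho (1997).

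### 3.2 The cost of selection

We measure the spatial concentration of the ideal risk by
$$\ell_n(f)=\int_J\frac{r_n(x)}{R_n}\log\Big\{e+\frac{r_n(x)}{R_n}\Big\}\,dx\ \ge1 .$$
If $r_n$ is spread evenly over a fraction $p$ of $J$, then $\ell_n$ is of order $\log(e/p)$.

**Theorem 1.** *Assume Condition A, and let $\kappa$ exceed a constant that depends only on $K$, $f_U$ and $\eta$. Then, for all $f\in\mathcal F$,*
$$\mathrm{MISE}(\hat f_{\rm loc})\lesssim G_n(f)\qquad\text{and}\qquad\mathrm{MISE}(\hat f_{\rm loc})\lesssim\min\{\ell_n(f),\log n\}^\gamma\,R_n(f).$$

The second bound cannot be improved at any level of concentration, even by estimators that are not of kernel type.

**Theorem 2.** *Assume Condition A. There is a constant $\ell_0$ such that, uniformly in $\ell\in[\ell_0,\infty]$,*
$$\inf_{\tilde f}\ \sup_{f\in\mathcal F:\ \ell_n(f)\le\ell}\frac{\mathrm{MISE}(\tilde f)}{R_n(f)}\asymp\min(\ell,\log n)^\gamma ,$$
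*where the infimum is over all estimators. In particular, over the whole of $\mathcal F$ this minimax ratio is of order $(\log n)^\gamma$.*

**Remark 1.** *The first expression in $\gamma$ is familiar from pointwise adaptation over smoothness classes (Goldenshluger, 1999). It gives the correct exponent only when $2k\le2\beta+1$, and smooth bumps are then least favourable. When $2k>2\beta+1$, splines of degree $k-1$ are harder, because the ideal bandwidth needs to be small only near their knots.*

Theorem 1 also gives rates without logarithms for densities of inhomogeneous smoothness. Let $\Delta_t^k$ denote the $k$th difference with step $t$.

**Corollary 1.** *Let $0<\alpha\le k$, $A>0$ and $1\le p<\infty$, with $p(2\alpha+2\beta+1)>2(2\beta+1)$. Under the conditions of Theorem 1,*
$$\mathrm{MISE}(\hat f_{\rm loc})=O\big(n^{-2\alpha/(2\alpha+2\beta+1)}\big),$$
*uniformly over the $f\in\mathcal F$ such that $\|\Delta_t^kf\|_p\le A|t|^\alpha$ for all $t$.*

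This is the classical rate of Fan (1991). The pointwise rule of Lepski and Willer (2019), which covers general dimensions and losses, loses a power of $\log n$ on such classes. Rates without this loss were known in Gaussian models; see Johnstone and Paul (2014) and Lepski (2015).

### 3.3 Two lemmas

Theorem 1 rests on two lemmas. The first is deterministic and is the source of the exponent $\gamma$. For an integrable function $\rho\ge0$, put
$$\tau(x,g)=g^{2\beta}\int\rho(y)\,(1+|x-y|/g)^{-2}\,dy .\tag{3.1}$$

**Lemma 1.** *Assume Condition A, let $f\in\mathcal F$, and take $\rho=(1+nr_n)1_J$. Then, for almost all $x\in J$ and all $g>0$,*
$$B^2(x,g)\lesssim n^{-1}\rho(x)+V(g)\,\tau(x,g)^{1+\theta}.\tag{3.2}$$
*Moreover, $R_n(f)\gtrsim n^{-\gamma}$.*

For a partition $\mathcal P$ of $J$ into cells, let $h_{\mathcal P}(x)$ be the length of the cell containing $x$. Put $\mathrm{pen}(\mathcal P)=\sum_j\pi_j(N_j)$, where $N_j$ is the number of cells of level $j$ in $\mathcal P$.

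**Lemma 2.** *Under the conditions of Theorem 1, for every $f\in\mathcal F$ and every such partition,*
$$\mathrm{MISE}(\hat f_{\rm loc})\lesssim\int_JB^2\{x,h_{\mathcal P}(x)\}\,dx+\mathrm{pen}(\mathcal P).$$

## 4 The gain over a global bandwidth

**Theorem 3.** *(i) Under Condition A,*
$$\sup_{f\in\mathcal F}G_n(f)/R_n(f)\asymp n^{\gamma/(2\beta+1)} .$$
*(ii) Suppose instead that $U\sim N(0,\sigma^2)$ with $\sigma>0$ fixed. Let $K$ satisfy (A3) and (A4), with $\phi_K$ positive on $(-1,1)$ and zero elsewhere. Then*
$$\limsup_{n\to\infty}\ \sup_{f\in\mathcal F}G_n(f)/R_n(f)\le1 .$$

For ordinary smooth errors the gain can therefore be polynomial, and $\hat f_{\rm loc}$ obtains all of it except at most a factor of order $(\log n)^\gamma$. For normal errors of fixed variance, the ideal bandwidth has no first-order advantage. The improvements that Achilleos and Delaigle (2012) observed with normal errors thus call for a different explanation, such as the moderate sample sizes.

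## 5 Bias annihilating bandwidths

Achilleos and Delaigle (2012) define the optimal bandwidth as the exact minimiser of the mean squared error at $x$. Its integrated risk is
$$R_n^0(f)=\int_J\inf_{h>0}\{b^2(x,h)+v(x,h)\}\,dx\le R_n(f).$$
This bandwidth can use nonzero values of $h$ at which the bias vanishes (Hazelton, 1998; Sain, 2003).

**Theorem 4.** *Assume Condition A.*

*(i) $\inf_{\tilde f}\sup_{f\in\mathcal F}\mathrm{MISE}(\tilde f)/R_n^0(f)\gtrsim n^\gamma$.*

*(ii) If $K\ge0$, then $\inf_{f\in\mathcal F}R_n^0(f)\asymp n^{-\gamma}$, and the minimax ratio in (i) is of exact order $n^\gamma$.*

Part (i) rests on the cancellation of bias exploited by Devroye and Lugosi (2000). Part (ii) shows that, for a nonnegative kernel, this cancellation cannot produce a rate faster than $n^{-\gamma}$ at any density in $\mathcal F$. An estimator that ignores the data then has the optimal order of worst-case ratio to $R_n^0$. This is why we use $R_n$ as the benchmark.

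## 6 Conclusions

Under Condition A and over $\mathcal F$, one exponent determines the largest gain from a local bandwidth and the cost of choosing it from the data. A single selector attains this cost, has bounded ratio to the ideal risk whenever $\ell_n$ is bounded, and never loses more than a constant factor to a global bandwidth. These results concern orders of magnitude. We have not optimised the constants, and $\kappa$ would need calibration in practice.

## A Proofs

The proofs use four auxiliary results, Lemmas 3 to 6, which are proved at the end and do not depend on the results above.

### Proof of Lemma 1

We use a grand maximal function, as in Fefferman and Stein (1972), and a reproducing formula of the kind used by Rychkov (1999). The difficulty is that the ideal bandwidth may be very small on an arbitrary set, and $r_n$ gives no direct control of the bias at larger bandwidths there.

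By Lemma 4(i) and the monotonicity of $B$, there is a measurable $h:J\to\{1,1/2,1/4,\dots\}$ such that $\bar b(x)=B\{x,h(x)\}$ satisfies $n\bar b^2+h^{-2\beta-1}\lesssim1+nr_n$. It is therefore enough to prove (3.2) with
$$\rho=(n\bar b^2+\Lambda h^{-2\beta-1})1_J$$
for some constant $\Lambda\ge1$. This function is integrable by Lemma 4. Until $\Lambda$ is chosen, no implicit constant depends on it. Since $\rho\ge\Lambda$ on $J$,
$$\tau(x,g)\gtrsim\Lambda g^{2\beta}\min(g,1)\qquad\text{if }|x|\le1+g.\tag{A.1}$$

Fix an integer $d>k+\beta+1/2$. Let $\mathcal T$ be the set of smooth $\psi$ supported in $[-1,1]$ with $|\psi^{(i)}|\le1$ for $0\le i\le d$. Put
$$\langle\psi\rangle_{x,g}=\frac1g\int f(y)\psi^{(k)}\Big(\frac{y-x}g\Big)dy,\qquad S=\sup_{\psi\in\mathcal T,\ x\in\mathbb R,\ g>0}\frac{|\langle\psi\rangle_{x,g}|}{V(g)^{1/2}\{1+\tau(x,g)\}^{(1+\theta)/2}} .$$
The numerator is at most $1/g$ and vanishes unless $|x|\le1+g$, so $S<\infty$ by (A.1). We shall show that $S\lesssim1$.

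First, if $\psi$ is smooth and $|\psi^{(i)}(u)|\lesssim(1+|u|)^{-2k}$ for $i\le d$, then
$$|\langle\psi\rangle_{x,g}|\lesssim S\,V(g)^{1/2}\{1+\tau(x,g)\}^{(1+\theta)/2}.\tag{A.2}$$
To see this, split $\psi$ by a smooth partition of unity centred at the integers and apply Lemma 5(i). The resulting series $\sum_l(1+|l|)^{1+\theta-2k}$ converges because $\theta<k-1/2$.

Let $S_0$ be the supremum defining $S$, restricted to pairs with $\tau(x,g)\le1$.

*Step 1: $S\lesssim S_0$.* Let $H=H_1$ be as in Lemma 5. Take a smooth $\chi\ge0$ supported in $[-1/2,1/2]$ and equal to 1 on $[-1/4,1/4]$, and put
$$\omega(y)=\int\chi\Big(\frac{y-z}{H(z)}\Big)\frac{dz}{H(z)} .$$
As $H$ is 1-Lipschitz, $H(z)\asymp H(y)$ on the support of the integrand. Hence $\omega\asymp1$ and $|\omega^{(i)}|\lesssim H^{-i}$ for $i\le d$.

Suppose that $\tau(x,g)>1$, so that $H(x)<g$, and let $\psi\in\mathcal T$. Then
$$\psi\Big(\frac{y-x}g\Big)=\int\psi_z\Big(\frac{y-z}{H(z)}\Big)\frac{dz}{H(z)},\qquad\psi_z(u)=\psi\Big(\frac{z+H(z)u-x}g\Big)\frac{\chi(u)}{\omega\{z+H(z)u\}} .$$
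If $\psi_z\ne0$, then $|z-x|\le g+H(z)/2$, which forces $|z-x|\le3g$ and $H(z)\le4g$. So $\psi_z$ is a bounded multiple of a member of $\mathcal T$. Since $\tau\{z,H(z)\}=1$,
$$|\langle\psi\rangle_{x,g}|=\Big|g^{k-1}\int\frac{\langle\psi_z\rangle_{z,H(z)}}{H(z)^k}\,dz\Big|\lesssim S_0V(g)^{1/2}\,\frac1g\int_{|z-x|\le3g}\Big\{\frac g{H(z)}\Big\}^{k+\beta+1/2}dz .$$
By Lemma 5(iv), the right side is $\lesssim S_0V(g)^{1/2}\tau(x,g)^{(1+\theta)/2}$.

*Step 2: $S_0\lesssim1+S\Lambda^{-1/(2\beta+1)}$.* Choose a smooth $\nu$ with compact support in $(1/2,1)$ such that $\int s^i\nu(s)\,ds=1\{i=k\}$ for $0\le i\le k+d$. By (A4), $\int\phi_K(st)\nu(s)\,ds$ is a Schwartz function of $t$; away from zero this follows from the substitution $u=st$. Near zero it equals $(\mu_k/k!)(it)^k\{1+O(|t|^d)\}$. Thus
$$\int K_s\,\nu(s)\,ds=(\mu_k/k!)A^{(k)},$$
where $A$ is an even Schwartz function with $\phi_A(t)=1+O(|t|^d)$. As $\int\nu=0$,
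$$|\langle A\rangle_{z,g}|=\frac{k!}{|\mu_k|}\Big|\int b(z,sg)\nu(s)\,ds\Big|\lesssim B(z,g).\tag{A.3}$$

Put $A_j=2^jA(2^j\cdot)$. For $\psi\in\mathcal T$, let $\psi_0=A_1*\psi$ and $\psi_j=(A_{j+1}-A_{j-1})*\psi$ for $j\ge1$. The vanishing moments and rapid decay of $A$ give $|\psi_j(u)|\lesssim2^{-jd}(1+|u|)^{-3-\theta}$. Also $\sum_{j\le i}A_j*\psi_j=A_i*A_{i+1}*\psi$, whose $k$th derivative tends uniformly to $\psi^{(k)}$. Therefore
$$\langle\psi\rangle_{x,g}=\sum_{j\ge0}2^{jk}\int\psi_j(u)\,\langle A\rangle_{x+gu,\,2^{-j}g}\,du.\tag{A.4}$$

Let $\tau(x,g)\le1$. We may assume that $|x|\le1+g$. For large $\Lambda$, (A.1) then gives $g\lesssim\Lambda^{-1/(2\beta+1)}$ and $g\le1/2$. Call $u$ *good* if $x+gu\in J$ and $h(x+gu)\ge g$, and *bad* otherwise.

For good $u$, (A.3) bounds the last factor in (A.4) by a multiple of $\bar b(x+gu)$. By the Cauchy–Schwarz inequality and (3.1),
$$\int_{\rm good}\frac{\bar b(x+gu)}{(1+|u|)^2}\,du\le\{2V(g)\tau(x,g)\}^{1/2}\le\{2V(g)\}^{1/2}.$$
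For bad $u$, (A.2) and Lemma 5(i) bound that factor by a multiple of $S\,2^{j(\beta+1/2)}V(g)^{1/2}(1+|u|)^{1+\theta}$. A bad $u$ satisfies either $|u|\ge1/(2g)$ or $\rho(x+gu)\ge\Lambda g^{-2\beta-1}$, so
$$\int_{\rm bad}(1+|u|)^{-2}\,du\le4g+\tau(x,g)/\Lambda\lesssim\Lambda^{-1/(2\beta+1)} .$$
Summing over $j$, which is possible because $d>k+\beta+1/2$, completes Step 2. Since $S$ is finite, Steps 1 and 2 give $S\lesssim1$ once $\Lambda$ is fixed large enough.

*Step 3: conclusion.* Let $g'\le g$. If $g'\le h(x)$, then $|b(x,g')|\le\bar b(x)$. Otherwise put $g_i=2^{-i}g'$, and telescope down to the first $g_i\le h(x)$. By Lemma 3, $b(x,g_i)-b(x,g_{i+1})=\langle\tilde L\rangle_{x,g_i}$, so (A.2) yields
$$|b(x,g')|\lesssim\bar b(x)+\sum_{i:\,g_i>h(x)}V(g_i)^{1/2}\big\{1+\tau(x,g_i)^{(1+\theta)/2}\big\}.$$
The terms $V(g_i)^{1/2}$ sum to $\lesssim V\{h(x)\}^{1/2}$. By Lemma 5(i), the other terms are at most $V(g)^{1/2}\tau(x,g)^{(1+\theta)/2}(g_i/g)^{\beta\theta-1/2}$, and $\beta\theta>1/2$. This proves (3.2).

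Finally, take $\psi\in\mathcal T$ with $\psi^{(k)}$ a positive constant on $[-1/2,1/2]$. Then
$$1\lesssim\langle\psi\rangle_{0,2}^2\lesssim n^{-1}(1+nR_n)^{1+\theta},$$
so that $R_n\gtrsim n^{-\gamma}$. $\square$

### Proof of Lemma 2

For a family $\mathcal A$ of cells of level $j$, write $\pi_j(\mathcal A)$ for $\pi_j(|\mathcal A|)$, and $\int_{\mathcal A}$ for the integral over their union. The function $\pi_j$ is increasing and subadditive, and $\pi_{j+1}(2N)=2^{2\beta+1}\pi_j(N)$. If each cell of $\mathcal A$ contains a member of a family $\mathcal A'$ of level $i\ge j$, then $|\mathcal A|\le|\mathcal A'|$, and so
$$\pi_j(\mathcal A)\le2^{-2\beta(i-j)}\pi_i(\mathcal A').\tag{A.5}$$
Consequently, adding to a family of cells all the cells that contain its members multiplies its total penalty by at most a constant.

*The noise.* Let $\xi_j=\hat f(\cdot;h_j)-E\hat f(\cdot;h_j)$, let $|\mathcal A|=N\ge1$, and put $Z=(\int_{\mathcal A}\xi_j^2)^{1/2}$. By duality, $Z$ is the supremum of centred sample means of the functions
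$$y\mapsto\int_{\mathcal A}\varphi(x)\,h_j^{-1}K_U\{(x-y)/h_j\}\,dx,\qquad\|\varphi\|_2\le1 .$$
By Plancherel's identity and the boundedness of the density $f_W$ of $W$, these functions have variances $\lesssim h_j^{-2\beta}$ and sup norms $\lesssim h_j^{-\beta-1/2}$. The inequality of Bousquet (2002) then gives, with probability at least $1-e^{-t}$,
$$Z\lesssim EZ+(t\,h_j^{-2\beta}/n)^{1/2}+t\,h_j^{-\beta-1/2}/n .$$
Here $(EZ)^2\lesssim Nh_jV(h_j)\le\pi_j(N)$. Take $t=DN\log(e2^j/N)$ for a large constant $D$. Since $t\le D2^j\le4Dnh_j$, we obtain $Z^2\le\kappa_0\pi_j(N)$ for a constant $\kappa_0$.

There are at most $(e2^j/N)^N$ families of size $N$, and $(e2^j/N)^N\ge2^j\ge n^\eta$. So for $D$ large, the bound holds for all $j$ and $\mathcal A$ on an event $\Omega$ of probability at least $1-n^{-\beta-2}$. The loss is always $\lesssim n^{\beta+1}$, so $\Omega^c$ contributes $\lesssim n^{-1}\le\mathrm{pen}(\mathcal P)$ to the risk. We now work on $\Omega$, where also $\int_{\mathcal A}(\xi_j-\xi_{j+1})^2\le\kappa_1\pi_j(\mathcal A)$ for a constant $\kappa_1$. Assume that $\kappa\ge4\kappa_1$.

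*The set where $\hat h\ge h_{\mathcal P}$.* Let $\mathcal N_j$ be the family of cells of level $j$ that strictly contain a cell of $\mathcal P$ and neither are flagged nor contain a flagged cell. Let $D_j$ equal $\hat f(\cdot;h_j)-\hat f(\cdot;h_{j+1})$ on their union, and zero elsewhere. On the set considered,
$$\hat f_{\rm loc}(x)-\hat f\{x;h_{\mathcal P}(x)\}=\sum_jD_j(x).$$
Any $\mathcal A\subset\mathcal N_j$ could have been added to $\mathcal A_j$. By optimality and subadditivity, $\int_{\mathcal A}D_j^2\le\kappa\pi_j(\mathcal A)$. For $i\ge j$, apply this to $\mathcal N_i$ and to the cells of $\mathcal N_j$ that contain a member of $\mathcal N_i$. With (A.5) and the Cauchy–Schwarz inequality, this gives $\int|D_iD_j|\le\kappa2^{-\beta(i-j)}\pi_i(\mathcal N_i)$. Hence
$$\int\Big(\sum_jD_j\Big)^2\lesssim\sum_i\pi_i(\mathcal N_i)\lesssim\mathrm{pen}(\mathcal P).$$
The loss of $\hat f\{x;h_{\mathcal P}(x)\}$ is at most $2\int_JB^2(x,h_{\mathcal P})\,dx+2\kappa_0\,\mathrm{pen}(\mathcal P)$, which gives the required bound on this set.

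*The set where $\hat h<h_{\mathcal P}$.* Let $\hat{\mathcal P}$ be the selected partition. The loss on this set is at most $2\int_JB^2(x,h_{\mathcal P})\,dx+2\kappa_0\,\mathrm{pen}(\hat{\mathcal P})$. A selected cell has level $j_0$, or its parent is flagged or contains a flagged cell. Therefore
$$\mathrm{pen}(\hat{\mathcal P})\lesssim4V(h_{j_0})+\sum_j\pi_j(\mathcal A_j),\qquad\text{where }4V(h_{j_0})\le\mathrm{pen}(\mathcal P).$$
Split $\mathcal A_j$ into the cells $\mathcal A_j'$ that strictly contain a cell of $\mathcal P$, and the cells $\mathcal A_j''$ that lie within one. Comparing the criterion at $\mathcal A_j$ and at $\mathcal A'_j$ gives
$$\kappa\pi_j(\mathcal A_j)\le\kappa\pi_j(\mathcal A_j')+\sum_{Q\in\mathcal A_j''}T_Q\le\kappa\pi_j(\mathcal A_j')+2\kappa_1\pi_j(\mathcal A_j)+8\int_{\mathcal A_j''}B^2(x,h_{\mathcal P})\,dx .$$
Absorb the middle term and sum over $j$. The flagged cells are pairwise disjoint, and $\sum_j\pi_j(\mathcal A'_j)\lesssim\mathrm{pen}(\mathcal P)$ by (A.5). The lemma follows. $\square$

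### Proof of Theorem 1

By the choice of $\eta$, Lemma 1 and Lemma 4,
$$V(h_{j_0})\lesssim n^{-\gamma}\lesssim R_n\lesssim G_n\lesssim1.\tag{A.6}$$

For $h\ge h_{j_1}$, apply Lemma 2 to the partition into cells of the largest length $h_j\le h$, whose penalty is $4V(h_j)$. Lemma 4 and (A.6) give $\mathrm{MISE}(\hat f_{\rm loc})\lesssim\int_J\{b^2(x,h)+v(x,h)\}\,dx$. In particular $\mathrm{MISE}(\hat f_{\rm loc})\lesssim1$. For $h<h_{j_1}$ we have $v(x,h)\gtrsim1$. This proves the first bound.

For the second, put $\ell=\min(\ell_n,\log n)$ and $a=\ell^{1-\gamma}$, so that $a^{1+\theta}=\ell$. Let $H=H_a$ be defined from $\rho=(1+nr_n)1_J$, whose integral is $\lesssim nR_n$. By Lemma 5(iii), $\int V\{H(x)\}\,dx\lesssim R_n/a$. Lemma 1 then gives
$$\int_JB^2\{x,H(x)\}\,dx\lesssim R_n+\ell R_n/a\lesssim\ell^\gamma R_n .$$

Since $1\le a\le H^{2\beta}\int\rho$ and $\int\rho\lesssim n$, we have $H\gtrsim n^{-1/(2\beta)}$, and so $H\ge h_{j_1}$ for large $n$. Let $\mathcal P$ consist of the maximal cells $Q$ with $|Q|\le\inf_QH$. Then $h_{\mathcal P}\le H$, so it remains to bound the penalty. Level $j_0$ contributes at most $4V(h_{j_0})\lesssim R_n$. On the other cells $H\le4h_{\mathcal P}$, by maximality and the Lipschitz property.

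Put $y_j=\max\{1,aV(h_j)/R_n\}^2$. The inequality $\log u\le\log y_j+u/y_j$ gives
$$\pi_j(N)\le Nh_jV(h_j)(1+\log y_j)+4V(h_j)/y_j .$$
The last terms sum to $\lesssim R_n/a$. With the convex function $\Phi(u)=u\log(e+u)$, we get
$$\mathrm{pen}(\mathcal P)\lesssim R_n+\frac{R_n}a\int_J\Phi\big[aV\{H(x)\}/R_n\big]\,dx .$$
The argument of $\Phi$ has bounded integral and is at most a power of $n$, so the integral is $\lesssim\log n$. By Lemma 5(iii) and Jensen's inequality, it is also $\lesssim\int_J\Phi\{2\rho/(nR_n)\}\lesssim\ell_n$. Hence $\mathrm{pen}(\mathcal P)\lesssim\ell R_n/a=\ell^\gamma R_n$, and Lemma 2 completes the proof. $\square$

### Proof of Theorem 2

We begin with notation for all the lower bounds. If $2k\le2\beta+1$, let $\mathcal B$ be the space of smooth functions with compact support. Otherwise let $\mathcal B$ be the space of compactly supported splines whose $k$th derivative is a finite sum of point masses. For a function $\varphi$ with bias envelope $B_\varphi$, put
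$$R^*(\varphi)=\int_J\inf_{0<h\le1}\{B_\varphi^2(x,h)+V(h)\}\,dx .$$
Then $R_n(f)\lesssim R^*(f)$. Taking the smaller of two bandwidths shows that $R^*(\varphi_1+\varphi_2)\le2R^*(\varphi_1)+2R^*(\varphi_2)$.

Fix a density $f_0\in\mathcal B$ supported in $[-1,1]$ such that $f_0\le1$, $f_0\ge1/4$ on $[-1/2,1/2]$, and $f_0^{(k)}$ takes both signs in $(-1/2,1/2)$. A small perturbation of a smoothed uniform density has these properties. By Lemma 6, $R^*(f_0)\lesssim n^{-\gamma}$.

The upper bound of Theorem 2 is Theorem 1. For the lower bound, it suffices to construct, for each $\ell\in[1,\log n]$, densities with $\ell_n\lesssim\ell$ over which every estimator has maximal ratio $\gtrsim\ell^\gamma$.

Take a nonzero $\zeta\in\mathcal B$ supported in $[-1,1]$, with $|\zeta|\le1$ and with vanishing moments of orders $0,\dots,m-1$. A rescaled $m$th difference of any nonzero member of $\mathcal B$ will do. For a small constant $c_0>0$, put
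$$a=1/4,\qquad na^2w^{2\beta+1}=c_0\ell,\qquad q=\lceil16e^{\ell/(4\beta+2)}\rceil .$$
Then $qw\to0$ uniformly in $\ell$. From a grid of spacing $3w$ in $[-1/4,1/4]$, form $N\asymp1/(qw)$ disjoint groups of $q$ consecutive points. Choose one point $z_i$ in each group, independently and uniformly, and let
$$f=f_0+\varphi,\qquad\varphi(x)=a\sum_{i=1}^N\zeta\{(x-z_i)/w\}.$$
These densities belong to $\mathcal F$. Since $Nw\gtrsim n^{-1/(4\beta+2)}$ and $\gamma>1/(4\beta+2)$, Lemma 6 gives
$$R_n(f)\lesssim n^{-\gamma}+Nw\ell^{-\gamma}\lesssim Nw\ell^{-\gamma}.\tag{A.7}$$

*The risk of any estimator.* Condition on all the points except $z_i$. Let $p$ be the density of $W$ when the $i$th bump is removed, and let $D$ be the convolution of that bump with $f_U$. By (A1) and the vanishing moments, $\int D^2\lesssim a^2w^{2\beta+1}$. On any fixed bounded interval $p\gtrsim1$. Outside a large such interval, Taylor's formula and (A2) give $|D|\lesssim aw^{m+1}p$. Thus
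$$n\int D^2/p\lesssim na^2w^{2\beta+1}=c_0\ell .$$
The left side bounds the Kullback–Leibler divergence between the laws of the sample with and without the bump. For $c_0$ small, the mutual information $I$ between $z_i$ and the sample is therefore at most $(\log q)/4$. By Fano's inequality, every estimator of $z_i$ errs with probability at least $1-(I+\log2)/\log q\ge1/2$.

On the interval occupied by group $i$, the $q$ candidates are at mutual squared distance $2a^2w\|\zeta\|_2^2$. Summing over the groups, every $\tilde f$ has average MISE $\gtrsim Nw$. With (A.7), its maximal ratio is $\gtrsim\ell^\gamma$.

*The size of $\ell_n$.* As $f$ is bounded, $r_n\lesssim1$. The primitive of $\varphi$ is $O(w)$, so $|K_{Tw}*\varphi|\lesssim1/T$, while the bias of $f_0$ at bandwidth $Tw$ is $O(Tw)$. For a large constant $T$, it follows that $|b(x,Tw)|\gtrsim1$ on a set of measure $\gtrsim Nw$. On that set $r_n\gtrsim\min\{1,V(Tw)\}\gtrsim1/\ell$, by Lemma 4(i). Hence $R_n\gtrsim1/(q\ell)$, and $\ell_n\le\log(e+\sup r_n/R_n)\lesssim\ell$. $\square$

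### Proof of Corollary 1

Here constants may depend on $\alpha$, $p$ and $A$. By the equivalence of the modulus of smoothness and the $K$-functional (DeVore and Lorentz, 1993, chapter 6), for each $g>0$ we can write $f=f_1+f_2$ with $\|f_1\|_p+g^k\|f_2^{(k)}\|_p\lesssim g^\alpha$. Let $\omega_g(u)=g^{-1}(1+|u|/g)^{-2k}$. By Lemma 3,
$$\sup_{g/2\le h\le g}|b(\cdot,h)|\lesssim|f_1|+\omega_g*\big(|f_1|+g^k|f_2^{(k)}|\big).$$
Summing over dyadic scales gives $\|B(\cdot,g)\|_p\lesssim g^\alpha$.

Let $\delta_n=n^{-2\alpha/(2\alpha+2\beta+1)}$. For $u\ge1$, choose $g$ with $V(g)=u\delta_n$. By Markov's inequality,
$$|\{x\in J:r_n(x)>Cu\delta_n\}|\lesssim\{g^\alpha/V(g)^{1/2}\}^p=u^{-p(2\alpha+2\beta+1)/(4\beta+2)} .$$
The exponent is less than $-1$, so $\int_Jr_n\log(e+r_n/\delta_n)\lesssim\delta_n$. Finally,
$$\ell_n^\gamma R_n\le\ell_nR_n\le\int_Jr_n\log(e+r_n/\delta_n)+R_n\log_+(\delta_n/R_n)\lesssim\delta_n.\qquad\square$$

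### Proof of Theorem 3

(i) For the $\rho$ of Lemma 1, $\sup_x\tau(x,g)\lesssim ng^{2\beta}R_n$ and $\int\tau(x,g)\,dx\lesssim ng^{2\beta+1}R_n$. Integrating (3.2) gives, for $g\le1$,
$$G_n\lesssim R_n\{1+(ng^{2\beta}R_n)^\theta\}+V(g).$$
Let $t_n=n^{\gamma/(2\beta+1)}$. If $t_nR_n\ge1$, then $G_n\lesssim1\le t_nR_n$. Otherwise choose $g$ with $V(g)=t_nR_n$. Then $n^{-1/(2\beta+1)}\le g\le1$ and $(ng^{2\beta}R_n)^\theta=(t_ng)^{-\theta}\le t_n$. In both cases $G_n\lesssim t_nR_n$.

Conversely, let $w=n^{-1/(2\beta+1)}$ and
$$f=(1-w^{1/2})f_0+w^{-1/2}f_0(\cdot/w)\in\mathcal F .$$
By Lemma 6, $R_n\lesssim w^\gamma=1/t_n$. For $h\ge Tw$ we have $|K_h*f|\lesssim1+w^{-1/2}/T$, whereas $f\ge w^{-1/2}/4$ on $[-w/2,w/2]$. So for a large constant $T$, the integrated squared bias is $\gtrsim1$. For $h<Tw$ the variance is $\gtrsim1$. Hence $G_n\gtrsim1$.

(ii) Fix $\varepsilon\in(0,1/2)$ and let $h_\pm=(1\pm\varepsilon)\sigma(\log n)^{-1/2}$. As $|K_U|\lesssim e^{\sigma^2/(2h^2)}$, we have $v(x,h_+)\le n^{-c}$ for some $c>0$ and all large $n$.

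In (A.10) below, take $\phi_p(t)=\{1-\cos(t/2)\}\phi_0(t)$, where $\phi_0$ is the characteristic function of a smooth symmetric density supported in $[-1/4,1/4]$. Since $\phi_K\phi_p>0$ for $0<|t|<1$, we obtain, for $h\le h_-$ and large $n$,
$$v(x,h)\ge n^{-1}e^{(1-\varepsilon)\sigma^2/h^2}\ge e^{\varepsilon(1-\varepsilon)\sigma^2/h^2}.$$
For these $h$,
$$|b(x,h_-)-b(x,h)|\le2\|K\|_\infty/h\le\{\varepsilon v(x,h)\}^{1/2},$$
and so $b^2(x,h_-)\le(1+\varepsilon)\{B^2(x,h)+v(x,h)\}$. This inequality is trivial for $h\ge h_-$. Therefore $(1+\varepsilon)R_n\ge\int_Jb^2(x,h_-)\,dx$.

Now bound $G_n$ by the risk at $h_+$. Lemma 4(ii) and Plancherel's identity give
$$\limsup_{n\to\infty}\sup_{f\in\mathcal F}\frac{G_n}{R_n}\le(1+\varepsilon)\sup_{t\ne0}\Big|\frac{1-\phi_K\{(1+\varepsilon)t\}}{1-\phi_K\{(1-\varepsilon)t\}}\Big|^2 .$$
The right side tends to 1 as $\varepsilon\to0$. $\square$

### Proof of Theorem 4

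(i) By Lemma 3, the bias of $f_0$ is $b_0(\cdot,h)=h^kL_h*f_0^{(k)}$. In the smooth case, $h^{-k}b_0(x,h)\to\mu_kf_0^{(k)}(x)/k!$ as $h\to0$. In the spline case, at a knot $z$ of mass $c_z$, $h^{1-k}b_0(z+hu,h)\to c_zL(u)$. As $f_0^{(k)}$ takes both signs, $b_0(x_0,h')>0$ for some $x_0\in(-1/2,1/2)$ and some $h'>0$. Also $b_0(x_0,h'')<0$ for large $h''$.

Choose $\varepsilon\in(0,1/4]$ and an interval $I\subset(-1/2,1/2)$ centred at $x_0$ such that $b_0(\cdot,h')>2\varepsilon$ and $b_0(\cdot,h'')<-2\varepsilon$ on $I$. Put
$$\varphi_T(x)=\varepsilon1_I(x)\sin\{T(x-x_0)\},\qquad f_\pm=f_0\pm\varphi_T\in\mathcal F .$$
Keep $n$ fixed and let $T\to\infty$. For each $h$, $K_h*\varphi_T\to0$ uniformly. So for large $T$ and every $x\in I$, the bias of $f_\pm$ vanishes at a bandwidth between $h'$ and $h''$, where the variance is $\lesssim1/n$. Outside $I$, use a bandwidth function that nearly attains $R^*(f_0)$. By bounded convergence, $R_n^0(f_\pm)\lesssim n^{-\gamma}$ for large $T$.

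On the other hand, $\|\varphi_T*f_U\|_1\to0$ by the Riemann–Lebesgue lemma and dominated convergence. The total variation distance between the two laws of the sample thus tends to zero, while $\|f_+-f_-\|_2^2\to2\varepsilon^2|I|$. Every estimator therefore has MISE $\gtrsim1$ at $f_+$ or at $f_-$.

(ii) Here $k=2$. Since $R_n^0(f_0)\lesssim n^{-\gamma}$ and the zero estimator has MISE at most $M^2$, it suffices to prove that $R_n^0(f)\gtrsim n^{-\gamma}$ on $\mathcal F$. We do this by bounding the occupation density of the Markov chain that moves from $y$ according to $K_{h(y)}$ and is killed outside $J$.

Choose a measurable $h:J\to(0,\infty)$ such that, with $h_*=\min(h,1)$,
$$\int_J\big[b^2\{y,h(y)\}+V\{h_*(y)\}\big]\,dy\lesssim R_n^0+n^{-1}.$$
For functions on $J$, let $\Pi u(x)=\int_JK_{h(y)}(x-y)u(y)\,dy$, with adjoint $\Pi^*$. Put $u_0=0$ and $u_{i+1}=1+\Pi u_i$. For bounded $F$, telescoping gives
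$$\int_Ju_i\,(F-\Pi^*F)=\int_JF-\int_JF\,\Pi^i1.\tag{A.8}$$

Let $Z$ have density $K$. First take $F(x)=D-x^2$ with $D\ge16$, and put $\bar h=16\|K\|_\infty$. If $h=h(y)\ge\bar h$, then $\Pi^*F(y)\le D/4$, while $F(y)\ge D/2$. If $h<\bar h$, then
$$\Pi^*F(y)\le E\{D-(y+hZ)^2\}_+\le F(y)-\mu_2h^2+4h^2E\big[Z^21\{\bar h|Z|>D^{1/2}-2\}\big].$$
For a large constant $D$ we get $F-\Pi^*F\gtrsim h_*^2$. By (A.8), $\int_Ju_ih_*^2\lesssim1$.

Next take $F(x)=6-|x-z|$ with $z\in J$. For $h=h(y)\le1$,
$$F(y)-\Pi^*F(y)\ge2hE(Z-|y-z|/h)_+-E(h|Z|-2)_+ .$$
As $K$ is analytic, $E(Z-1)_+>0$. Hence $F-\Pi^*F\ge ch_*1\{|y-z|\le h_*\}-Ch_*^2$, which also holds for $h>1$ after enlarging $C$. Apply (A.8) again. For $g\in\{1,1/2,1/4,\dots\}$ and $Y_g=\{y\in J:g\le h_*(y)<2g\}$, we obtain
$$\int_{Y_g\cap[z-g,z+g]}u_i\lesssim1/g.\tag{A.9}$$

Let $H=H_1$ be defined from $\rho=\Lambda h_*^{-2\beta-1}1_J$. For $\Lambda$ large, $H\le1$ on $J$. We show by induction that $u_i\le SH^{-2}$ for a constant $S$. For $x\in J$ and $y\in Y_g$,
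$$K_{h(y)}(x-y)\lesssim g^{-1}(1+|x-y|/g)^{-4}.$$
By (A.9), the set $Y_g$ contributes $\lesssim g^{-2}$ to $\Pi u_i(x)$. So the sets with $g>H(x)$ contribute $\lesssim H(x)^{-2}$ in total. For $g\le H(x)$, Lemma 5(ii) gives $H(y)^{-2}\le H(x)^{-2}(1+|x-y|/g)^2$. By the induction hypothesis, $Y_g$ then contributes at most a constant times
$$\frac{S}{H(x)^2}\,\frac{\tau(x,g)}\Lambda\le\frac S{\Lambda H(x)^2}\Big\{\frac g{H(x)}\Big\}^{2\beta}.$$
Thus $u_{i+1}\le C(1+S/\Lambda)H^{-2}$, with $C$ independent of $\Lambda$ and $S$. Taking $S=2C$ and $\Lambda\ge2C$ closes the induction.

As $H$ is bounded below on $J$, the series $\sum_i\Pi^i1$ is bounded, so $\Pi^i1\to0$ boundedly. Identity (A.8) now extends to $F=f$, for which $f-\Pi^*f=-b\{\cdot,h(\cdot)\}$. Let $i\to\infty$, and use the Cauchy–Schwarz inequality and Lemma 5(iv) with $x=0$, $g=1$ and $q=4$:
$$1\lesssim\int_Jb^2\{y,h(y)\}\,dy\int_JH^{-4}\lesssim(R_n^0+n^{-1})(nR_n^0+1)^\theta .$$
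Hence $R_n^0\gtrsim n^{-\gamma}$. $\square$

### Auxiliary lemmas

**Lemma 3.** *Under (A3) and (A4), $K-\delta_0=L^{(k)}$ and $K-K_{1/2}=\tilde L^{(k)}$, where $\delta_0$ is the unit mass at zero. The function $L$ is continuous, with $\int L=\mu_k/k!$. The functions $L$ and $\tilde L$, and all derivatives of $\tilde L$, are $O\{(1+|u|)^{-2k}\}$.*

*Proof.* Let $\chi$ be a smooth even cutoff, equal to 1 near zero and compactly supported where $\phi_K$ is smooth. Define $\Gamma$ by $\phi_\Gamma=(1-\chi)/(-it)^k$. This transform and all its derivatives are integrable, so $\Gamma$ is continuous and rapidly decreasing. Take $L$ with $\phi_L=(\phi_K-1)/(-it)^k$. Then $L$ is a Schwartz function plus $K*\Gamma-\Gamma$. Likewise, $\tilde L$ is a Schwartz function plus $(K-K_{1/2})*\Gamma$. The bounds follow from (A3). $\square$

**Lemma 4.** *Let $f\in\mathcal F$ and $h>0$.*

*(i) Under Condition A, $v(x,h)\lesssim V\{\min(h,1)\}\lesssim v(x,h)+n^{-1}$ for $x\in J$.*

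*(ii) Under (A3) and (A4), $\int_JB^2(x,h)\,dx\lesssim\int_Jb^2(x,h)\,dx\lesssim1$. As $h\to0$, uniformly in $f$,*
$$\int_Jb^2(x,h)\,dx\sim\int_{\mathbb R}b^2(x,h)\,dx\gtrsim h^{2k}.$$

*Proof.* (i) The first inequality follows from $v\le\|f_U\|_\infty\|K_U\|_2^2/(nh)$ and Plancherel's identity. For the second, note that $f_W\gtrsim1$ on $[-3,3]$. Let $p$ be a fixed smooth function supported in $[-1,1]$ with $\int p=0$. For $h\le1$, the Cauchy–Schwarz inequality gives
$$v(x,h)\gtrsim\frac1{nh}\inf_{c\in\mathbb R}\int_{-1}^1(K_U-c)^2\gtrsim\frac1{nh}\Big|\int\frac{\phi_K(t)\phi_p(-t)}{\phi_U(t/h)}\,dt\Big|^2.\tag{A.10}$$
This also holds for the normal errors of Theorem 3(ii).

The inverse transform of $|t|^\beta\phi_K(t)$ is analytic and nonconstant, so $p$ can be chosen with $\int|t|^\beta\phi_K(t)\phi_p(-t)\,dt\ne0$. By (A1) and dominated convergence, $v(x,h)\gtrsim V(h)$ for $h$ below a constant. For larger $h$, $V\{\min(h,1)\}\lesssim1/n$.

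(ii) Put $I(h)=\int\min(1,|ht|^{2k})|\phi_X(t)|^2\,dt$. By (A3), (A4) and Plancherel's identity, $\int_{\mathbb R}b^2\asymp I(h)\lesssim1$. Write $f=f_1+f_2$, where $f_2$ has transform $\phi_X1_{[-1/h,1/h]}$. Then
$$b(\cdot,g)=K_g*f_1-f_1+g^kL_g*f_2^{(k)},$$
and the Hardy–Littlewood maximal inequality gives $\int B^2(x,h)\,dx\lesssim\|f_1\|_2^2+h^{2k}\|f_2^{(k)}\|_2^2\lesssim I(h)$.

For $h\le1$ we have $I(h)\gtrsim h^{2k}$, because $|\phi_X|\ge\cos1$ on $[-1,1]$. By (A3), $\int_{J^c}b^2\lesssim h^{4k-2}=o(h^{2k})$. This proves the claims for $h$ below a constant $h_0$.

It remains to show that $\int_Jb^2\gtrsim1$ for $h\ge h_0$. Otherwise $\int_Jb^2\to0$ along a sequence of densities and bandwidths. Along it $\int_JK_h*f\to1$, so the bandwidths are bounded. A subsequential limit gives $h>0$ and a probability measure $\mu$ with $K_h*\mu=0$ on $(1,2)$. This is impossible, since $K_h*\mu$ is analytic and has integral 1. $\square$

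**Lemma 5.** *Let $\rho\ge0$ have a finite positive integral, and define $\tau$ by (3.1). For $a>0$, let $H(x)=H_a(x)$ be the unique solution of $\tau\{x,H(x)\}=a$. The following hold, with constants depending only on $\beta$ and $q$.*

*(i) $g^{-2\beta}\tau(x,g)$ is nondecreasing in $g$, and $\tau(y,g)\le(1+|x-y|/g)^2\tau(x,g)$.*

*(ii) If $H(y)\ge H(x)$, then $H(y)/H(x)\le\{1+|x-y|/H(y)\}^{1/\beta}$. In particular, $H$ is 1-Lipschitz.*

*(iii) With $\lambda(x,y)=H(x)/\{H(x)+|x-y|\}^2$,*
$$aH(x)^{-2\beta-1}=\int\lambda(x,y)\rho(y)\,dy,\qquad\int\lambda(x,y)\,dy=2,\qquad\int\lambda(x,y)\,dx\lesssim1 .$$

*(iv) If $a=1$, $\tau(x,g)\ge1$ and $q>1$, then*
$$\frac1g\int_{|z-x|\le3g}\Big\{\frac g{H(z)}\Big\}^qdz\lesssim\tau(x,g)^{\max\{q/(2\beta+1),\,(q-1)/(2\beta)\}} .$$

*Proof.* Part (i) follows from (3.1) and the triangle inequality. If $H(y)\ge H(x)$, it gives
$$a\{H(y)/H(x)\}^{2\beta}\le\tau\{x,H(y)\}\le a\{1+|x-y|/H(y)\}^2,$$
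which is (ii).

The two identities in (iii) are direct. By (ii), $H(x)\le H(y)\{1+|x-y|/H(y)\}^{1/\beta}$ and $H(x)+|x-y|\ge\{H(y)+|x-y|\}/2$. Thus
$$\lambda(x,y)\le4H(y)^{-1}\{1+|x-y|/H(y)\}^{1/\beta-2},$$
which has bounded integral in $x$ because $\beta>1$.

In (iv), $H(z)\le4g$ on the range of integration. Together with (iii), this gives $\int_{|z-x|\le3g}\lambda(z,y)\,dz\lesssim(1+|x-y|/g)^{-2}$. Integrating against $\rho(y)$ proves the case $q=2\beta+1$. Smaller $q$ follow by Hölder's inequality. Larger $q$ follow from the pointwise bound $\{g/H(z)\}^{2\beta}\le\max\{1,\tau(z,g)\}\le16\tau(x,g)$. $\square$

**Lemma 6.** *Let $\zeta\in\mathcal B$ be supported in $[-1,1]$, and let $\varphi(x)=a\sum_{i=1}^N\zeta\{(x-z_i)/w\}$, where $0<w\le1$ and the $z_i$ are at least $3w$ apart. If $s=na^2w^{2\beta+1}\ge s_0>0$, then $R^*(\varphi)\lesssim Na^2w\,s^{-\gamma}$, with a constant that may also depend on $\zeta$ and $s_0$.*

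*Proof.* Put $\varphi_1(u)=\varphi(wu)/a$. After rescaling, it suffices to find a function $h$ with
$$\int\big[sB_{\varphi_1}^2\{u,h(u)\}+h(u)^{-2\beta-1}\big]\,du\lesssim Ns^{1-\gamma}.\tag{A.11}$$
Truncating the bandwidth at 1 on the original scale adds at most $4/n\lesssim a^2ws^{-\gamma}$ to $R^*$.

In the smooth case, let the $u_i$ be the centres of the bumps of $\varphi_1$, and put $\delta=1$ and $\varepsilon=s^{-1/(2k+2\beta+1)}$. In the spline case, let the $u_i$ be the knots of $\varphi_1$, and put $\delta=\varepsilon=s^{-1/(2k+2\beta-1)}$. In both cases there are $\lesssim N$ points, at mutual distances $\gtrsim\delta$. Put $D_i(u)=1+|u-u_i|/\delta$ and $h(u)=\varepsilon\min_iD_i(u)^{1/3}$. Since $\beta>1$,
$$\int h^{-2\beta-1}\lesssim N\delta\varepsilon^{-2\beta-1}.$$

The bias at bandwidth $g$ is $g^kL_g*\varphi_1^{(k)}$. By Lemma 3, a knot contributes $\lesssim g^{k-1}(1+|u-u_i|/g)^{-2k}$. A smooth bump obeys the same bound when $|u-u_i|>2$, and always contributes $\lesssim g^k$. For $g\le h(u)$, each contribution is therefore $\lesssim\varepsilon^k\delta^{-1}D_i(u)^{-2}$. As $\sum_iD_i^{-2}$ is bounded,
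$$\int B_{\varphi_1}^2\{u,h(u)\}\,du\lesssim N\varepsilon^{2k}/\delta .$$
The left side of (A.11) is thus $\lesssim N(s\varepsilon^{2k}/\delta+\delta\varepsilon^{-2\beta-1})=2Ns^{1-\gamma}$ in both cases. $\square$
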